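# Asymptotic Log-loss of Prequential Codes that Mix Finitely Many Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald and de Rooij showed that a code which predicts with one estimated member of an exponential family loses its usual redundancy when the data have the wrong variance. The Bayes code, which predicts with a mixture of all members, does not. We determine how many members have to be mixed. For $k$-parameter families satisfying a mild support condition, regret $\frac k2\ln n+O(1)$ takes exactly $k+1$ components. If the variance may be too large by a factor $\lambda$ close to 1, the optimal regret with $m\le k+1$ components is $\frac12c\ln n+O(1)$, where $c=(m-1)+(k-m+1)\lambda$. For the normal location family we also find the optimal redundancy, for every $\lambda\ge1$, on data with constant conditional mean. It follows a different law, $c=k^2/\big((m-1)+(k-m+1)/\lambda\big)$. For the same family with data in a ball, $k$ components have exactly the same minimax regret as one.

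## 1 Introduction

A prequential code describes each outcome with a distribution computed from the earlier outcomes. Given a model $\mathcal M$, the simplest choice is the maximum likelihood (ML) estimate. Grünwald and de Rooij [1] proved that for one-parameter exponential families this code has redundancy $\frac12c\ln n+O(1)$, where $c$ is the variance of the data divided by that of the best-fitting member of $\mathcal M$. For the Bayes code, $c=1$. They attributed the difference to the fact that the ML prediction lies in $\mathcal M$, whereas the Bayes prediction is a mixture of members of $\mathcal M$. Their conjecture that no in-model estimator can close the gap was proved by Grünwald and Kotłowski [2].

We ask how far this impossibility extends. An *$m$-component code* predicts each outcome with a mixture of at most $m$ members of $\mathcal M$, whose parameters and weights may depend on the past in any way. The in-model codes are the case $m=1$. We prove that for a $k$-parameter family the impossibility persists up to $m=k$ and ends at $m=k+1$, and we compute the optimal constants in between.

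**Relevance.** The results have three consequences, to which we return in Section 6.

1. **Theoretical.** Leaving the model is not enough. No code that mixes $k$ or fewer estimators matches the Bayes code.
2. **Data compression.** The value of an extra component can be computed exactly, and it depends strongly on what is assumed about the data.
3. **Model selection.** An explicit code with $k+1$ components reproduces the Bayes codelength up to $O(1)$, without integration.

**Contents.** Section 2 describes the results and earlier work. Section 3 states the main theorem, and Section 4 gives exact results for the normal family. Sections 5 and 6 treat variations and consequences. The main theorem is proved in Section 7, from lemmas established in Section 8. Section 9 contains the remaining proofs.

## 2 Main Result, Informally

Throughout, $1\le m\le k+1$ and
$$r:=m-1 .$$
Let $\xi_t\in\mathbb R^k$ be the $t$-th outcome, standardized by the mean and covariance of the current ML estimate. The ML code has regret about $\sum_t|\xi_t|^2/(2t)$. If the model is right, each coordinate contributes $\frac12\ln n$. If the variance is too large by a factor $\lambda$, each contributes $\frac\lambda2\ln n$.

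Spreading $m$ components around the ML estimate cancels the dependence on the variance in $r$ directions. This gives regret $\frac12c\ln n$ with
$$c=r+(k-r)\lambda. \tag{1}$$
Our main theorem says that, for $\lambda$ not too large, no placement of the components does better. This includes components far from the ML estimate, with very small weights, or in directions that change over time.

**Example 1.** Let $\mathcal M$ be the normal distributions on $\mathbb R^2$ with identity covariance. The means of two components lie on a line. Perpendicular to that line, their mixture is a single normal distribution, so it is as sensitive to excess variance as an in-model prediction. For data in a disc of radius 10, the minimax regret is $(50+o(1))\ln n$ with either one or two components. Three components bring it down to at most $\ln n+O(1)$.

For the normal location family we obtain the following constants, for every $\lambda\ge1$.

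| Data | Criterion | $c$ for $2\le m\le k$ |
|---|---|---|
| i.i.d., covariance $\preceq\lambda I$ | redundancy | $k$ |
| constant conditional mean, conditional covariance $\preceq\lambda I$ | redundancy | $k^2/\big(r+(k-r)/\lambda\big)$ |
| all sequences in $[-\sqrt\lambda,\sqrt\lambda]^k$ | regret | $r+(k-r)\lambda$ |
| all sequences in the ball of radius $\sqrt{k\lambda}$ | regret | $k\lambda$ |

In every row, one component gives $c=k\lambda$ and $k+1$ components achieve $c=k$. The four settings therefore cannot be told apart by looking only at in-model codes and the Bayes code.

**Related Work.** The lower bound of [2] covers all in-model codes for one-parameter families. Kotłowski, Grünwald and de Rooij [3] showed that a "flattened" ML predictor has regret $\frac k2\ln n+O(1)$ on suitably bounded sequences. That predictor multiplies the ML density by a quadratic function, and so does not settle the question for finite mixtures. Hao and Grünwald [4] extended the formula of [1] to $k$ parameters, where the variance ratio becomes a trace. Takimoto and Warmuth [5] found the exact minimax regret of in-model codes for the normal family on a ball. Further lower bounds for in-model prediction appear in [6, 7]. To our knowledge, all earlier bounds separating such codes from the Bayes code concern $m=1$. In i.i.d. aggregation, Audibert [8] showed that mixing two predictors can already give the optimal rate.

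Several of our tools have precedents. The points of our code form Stroud's cubature rule of degree two [9]. Lemma 7 is related to Lindsay's use of moment matrices to detect the number of components of a mixture [10]. The lower bound in Theorem 2 uses the argument behind Efroimovich's inequality [11], and Theorem 3 uses an identity from [5].

## 3 Main Result, Formally

**Notational Conventions.** Codelengths are in nats, $x^n=(x_1,\dots,x_n)$, and $|\cdot|$ is the Euclidean norm. A *source* is a distribution on infinite sequences, and $E_t$ is expectation given $X^{t-1}$. We write $A\preceq B$ if $B-A$ is positive semidefinite. The letter $C$ denotes constants that may change from line to line.

**Exponential Families.** Let $\mathcal M$ be a minimal exponential family with densities $e^{\theta\cdot x-\psi(\theta)}$ relative to a carrier measure on $\mathbb R^k$. We assume it is regular, meaning that $\Theta=\{\theta:\psi(\theta)<\infty\}$ is open. As in [1], we identify an outcome with its sufficient statistic $x$, which lies in the support of the carrier.

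The mean-value space $\Omega$ is the interior of the convex hull of that support. For $\mu\in\Omega$, the member $M_\mu$ has mean $\mu$, natural parameter $\theta(\mu)$ and covariance $\Sigma(\mu)$. The convex conjugate $\varphi$ of $\psi$ is smooth on $\Omega$, with $\nabla\varphi=\theta$ and $\nabla^2\varphi=\Sigma^{-1}$ [12].

Fix $x_0\in\Omega$. The modified ML estimator of [1] and the standardized outcomes are
$$\hat\mu_t=\frac{x_0+x_1+\dots+x_t}{t+1},\qquad \xi_t=\Sigma(\hat\mu_{t-1})^{-1/2}(x_t-\hat\mu_{t-1}).$$

**Definition 1 ($m$-component code).** An $m$-component code $U$ predicts $x_t$ by
$$Q_t=\sum_{j=0}^rp_{t,j}M_{\mu_{t,j}},$$
where the probability weights $p_{t,j}$ and the means $\mu_{t,j}\in\Omega$ are measurable functions of $x^{t-1}$. Its codelength and regret are
$$L_U(x^n)=-\sum_{t=1}^n\ln Q_t(x_t),\qquad \operatorname{Reg}_U(x^n)=L_U(x^n)-\inf_{\mu\in\Omega}\big[-\ln M_\mu(x^n)\big].$$

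**Definition 2 (Simplex code).** Let $u_0,\dots,u_r$ be the vertices of a regular simplex in the first $r$ coordinates, centred at $0$. Scale them so that $\frac1m\sum_ju_ju_j^\top$ is the projection onto those coordinates. The simplex code predicts $x_t$ by the uniform mixture of the members with natural parameters
$$\theta(\hat\mu_{t-1})+t^{-1/2}\,\Sigma(\hat\mu_{t-1})^{-1/2}u_j,\qquad j=0,\dots,r.$$
If one of these lies outside $\Theta$, it predicts by $M_{\hat\mu_{t-1}}$ instead.

For $m=1$ this is the prequential ML code of [1], which we call $\hat U$.

**Definition 3.** A sequence is *tame* if all its $\hat\mu_t$ lie in one compact subset of $\Omega$ and $\sup_n\frac1n\sum_{t\le n}|x_t|^3<\infty$. A source is *$\lambda$-dispersed* if $E_t[\xi_t\xi_t^\top]\preceq\lambda I$ for all $t$ beyond some fixed time.

The Bayes code with a continuous positive prior has regret $\frac k2\ln n+O(1)$ on every tame sequence [13]. Here and in Theorem 1, the $O(1)$ term refers to $n\to\infty$ and may depend on the sequence.

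**Theorem 1 (Main result).** *Let $\lambda\ge1$ and $c=r+(k-r)\lambda$.*

*(a) Under every $\lambda$-dispersed source, the simplex code has regret at most $\frac c2\ln n+O(1)$ on almost every tame sequence. For $m=k+1$, its regret is $\frac k2\ln n+O(1)$ on every tame sequence.*

*(b) Suppose $\mathcal M$ satisfies Condition 1 below, and let $\mu^*\in\Omega$. There is a $\lambda_0>1$ with the following property. For every $\lambda\in[1,\lambda_0]$, every $\epsilon>0$ and every $m$-component code $U$, some $\lambda$-dispersed source produces, with probability at least $1-\epsilon$, a tame sequence whose average converges to a point within $\epsilon$ of $\mu^*$ and on which*
$$\operatorname{Reg}_U(x^n)\ge\frac c2\ln n-O(1).$$

*In particular, under Condition 1, exactly $k+1$ components are needed to have regret at most $(\frac k2+o(1))\ln n$ on all tame sequences.*

**Condition 1.** There is a distribution $\kappa$ on $\mathbb R^k$, not concentrated on an affine hyperplane, such that $\kappa*\kappa\le CM_\mu$ as measures, for some $\mu\in\Omega$ and $C<\infty$.

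The condition holds in each of the following cases.

- Some member has a Lebesgue density bounded below on a ball. Take $\kappa$ uniform on that ball scaled by $\frac12$. This covers the normal location family and products of exponential or gamma scale families.
- Some $k+1$ affinely independent points and all their midpoints are atoms. Take $\kappa$ uniform on those $k+1$ points scaled by $\frac12$. This covers products of Poisson families, geometric families and binomial families with at least two trials.
- The family is arbitrary and outcomes are encoded two at a time. Take for $\kappa$ the distribution of a single outcome.

Some upper limit on $\lambda$ is needed in general, since on a bounded sample space the variance cannot be increased indefinitely.

**Brief Proof Sketch.** Part (a) is a Taylor expansion. For part (b), note that a mixture of $m$ exponentials $e^{\theta_j\cdot x}$ is a single exponential along any direction orthogonal to all differences $\theta_i-\theta_j$. We call such directions *blind*. They form a subspace of dimension at least $k-r$. Extra variance in blind directions increases the regret of the ML code, and the mixture cannot profit from it.

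On a lattice, however, a line in a blind direction may contain only one outcome. Lemma 7 gets around this by using $\kappa$ to build a signed measure that plays the same role. The resulting source makes $e^{(L_{\hat U}-L_U)/2}$ a supermartingale, so $U$ never gains more than a bounded amount over the ML code.

## 4 Redundancy vs. Regret

In this section $\mathcal M$ is the normal location family, $M_\mu=\mathcal N(\mu,I)$ on $\mathbb R^k$.

We first use the criterion of [1]. If a source $P$ has constant conditional mean, $E_t[X_t]=\mu^*$, then the best member of the model is $M_{\mu^*}$, and the relative redundancy is
$$\mathcal R_U(n,P)=E_P\big[L_U(X^n)+\ln M_{\mu^*}(X^n)\big].$$
Such sources include the i.i.d. ones, but their variance may depend on the past.

**Theorem 2.** *Let $1\le\lambda\le\infty$, with $m\ge2$ if $\lambda=\infty$, and put*
$$c=\frac{k^2}{r+(k-r)/\lambda}. \tag{2}$$

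*(a) There is an $m$-component code with $\mathcal R_U(n,P)\le\frac c2\ln n+O(1)$ for every source that has constant conditional mean, conditional covariance $\preceq\lambda I$, and $\sup_tE|X_t|^3\le B$. The $O(1)$ term depends only on $k$, $\lambda$ and $B$.*

*(b) Let $\lambda<\infty$. For every $m$-component code $U$ there are sources $P_\mu$, $\mu\in\mathbb R^k$, whose conditional distributions are normal with mean $\mu$ and covariance between $I$ and $\lambda I$, such that for every open ball $K$,*
$$\sup_{\mu\in K}\mathcal R_U(n,P_\mu)\ge\frac c2\ln n-O(1).$$
*The $O(1)$ term does not depend on $U$. Moreover, $\limsup_n\mathcal R_U(n,P_\mu)/\ln n\ge c/2$ for Lebesgue almost every $\mu$.*

Consider the list consisting of $r$ ones and $k-r$ copies of $\lambda$. The constant (1) is $k$ times its arithmetic mean, and (2) is $k$ times its harmonic mean. Redundancy is smaller because a code that can rely on a constant mean can rotate its blind directions and give less weight to what it observes in them.

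Without any assumption on the mean, this is no longer possible. For $S\subset\mathbb R^k$, let
$$\operatorname{Reg}_m(n,S)=\inf_U\sup_{x^n\in S^n}\operatorname{Reg}_U(x^n),$$
where $U$ ranges over $m$-component codes, which may depend on $n$.

**Theorem 3.** *(a) For $\lambda\ge1$ and the cube $S=[-\sqrt\lambda,\sqrt\lambda]^k$,*
$$\operatorname{Reg}_m(n,S)=\tfrac12\big(r+(k-r)\lambda\big)\ln n+O(\ln\ln n).$$

*(b) For the ball $S=\{x:|x|\le R\}$ and every $n$,*
$$\operatorname{Reg}_1(n,S)=\operatorname{Reg}_2(n,S)=\dots=\operatorname{Reg}_k(n,S).$$
*The common value is $\frac{R^2}2\ln n+O(\ln\ln n)$, whereas $\operatorname{Reg}_{k+1}(n,S)\le\frac k2\ln n+O(1)$.*

## 5 Variations

### 5.1 Independent, Identically Distributed Data

Our lower bounds use sources whose covariance follows the blind directions of the code. They cannot be obtained from i.i.d. sources, because a code can then treat the coordinates in turn.

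**Proposition 4.** *For the normal location family there is a two-component code with redundancy $\frac k2\ln n+O(1)$ under every i.i.d. source with finite third moment.*

### 5.2 A Varying Number of Components

Suppose a code uses $m_t$ components at step $t$, where $m_t$ depends on the past, and put $r_t=\min(m_t-1,k)$. The proof of Theorem 1(b) applies with $r_t$ in place of $r$, drawing from $M_{\hat\mu_{t-1}}$ whenever $r_t=k$. It gives regret at least
$$\frac k2\ln n+\frac{\lambda-1}2\sum_{t\le n}\frac{k-r_t}t-O(1).$$
So using many components at some steps does not compensate for using too few at others.

### 5.3 Families that Violate Condition 1

Condition 1 cannot be dropped. Consider the centred normal distributions on $\mathbb R^p$ with unknown covariance $V$. Here $x=zz^\top$ and $k=p(p+1)/2$.

Put $w=V^{-1/2}z$ and $\zeta=(|w|^2-p)/\sqrt{2p}$. Then $\zeta=e\cdot\xi$ for a unit vector $e$, and $|\xi|^2=\frac12\|ww^\top-I\|_F^2$. Expanding gives
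$$|\xi|^2-k=p(\zeta^2-1)+(p-1)\sqrt{2p}\,\zeta .$$
Apply Lemma 6 below at $\hat\mu_{t-1}$, with $s=t^{-1/2}$, $u_{0}=-u_1=\sqrt p\,e$ and $b=(p-1)\sqrt{p/2}\,e$. Up to a summable remainder, the resulting code gains $(|\xi_t|^2-k)/(2t)$ over the ML code at step $t$. By Lemma 5, two components achieve regret $\frac k2\ln n+O(1)$ on all tame sequences, for every $p$.

## 6 Consequences

**Theoretical Significance.** The conjecture of [1] was that no in-model estimator achieves the Bayes rate regardless of the variance of the data. For the normal family and data with constant conditional mean, Theorem 2 gives a quantitative version for all $m$. Letting $\lambda\to\infty$ in part (b) shows that the best constant that can be guaranteed regardless of the variance is
$$c=\frac{k^2}{m-1}.$$
It is infinite for one component, finite for two, and equal to the Bayes constant only at $m=k+1$.

**Significance for Data Compression.** With a constant mean, the second component is the most valuable one. For arbitrary data in a cube, each further component saves the same amount, $\frac12(\lambda-1)\ln n$. For arbitrary data in a ball, nothing is saved until the last component is added.

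**Significance for Model Selection.** An $m$-component code can overcharge a model by $\frac12(k-r)(\lambda-1)\ln n$ nats, which is the usual penalty for $(k-r)(\lambda-1)$ extra parameters. The simplex code with $k+1$ components removes this bias on all tame sequences. It needs one matrix square root and $k+1$ density evaluations per outcome.

## 7 Proof of Theorem 1

The proof uses Lemmas 5–7 of Section 8.

**Part (a).** On a tame sequence, summation by parts gives
$$\sum_t(1+|\xi_t|^3)\,t^{-3/2}<\infty. \tag{3}$$
For all large $t$, the simplex code uses its mixture, and Lemma 6 applies with $s=t^{-1/2}$ and $b=0$. Hence
$$L_{\hat U}(x^n)-L_U(x^n)=\sum_{t\le n}\frac1{2t}\Big(\sum_{i\le r}\xi_{t,i}^2-r\Big)+O(1).$$
Subtracting this from the formula of Lemma 5 yields
$$\operatorname{Reg}_U(x^n)=\frac r2\ln n+\sum_{t\le n}\frac{Y_t}{2t}+O(1),\qquad Y_t:=\sum_{i>r}\xi_{t,i}^2. \tag{4}$$
For $r=k$ we have $Y_t=0$, which proves the second claim.

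Under a $\lambda$-dispersed source, $E_tY_t\le(k-r)\lambda$ for large $t$. Put $Y_t'=\min(Y_t,t^{3/4})$. Then $E[(Y_t')^2]=O(t^{3/4})$, so the martingale $\sum_t(Y_t'-E_tY_t')/t$ is bounded in $L^2$ and converges almost surely. On a tame sequence $Y_t=O(t^{2/3})$, so $Y_t=Y_t'$ eventually. The first claim now follows from (4).

**Part (b).** Fix a closed ball in $\Omega$ centred at $\mu^*$, and take $\lambda_0$ from Lemma 7 for this ball. Let $K$ be a concentric closed ball inside it, of radius $2\delta\le\epsilon$. By the law of large numbers under $M_{\mu^*}$, for every large $t_0$ there is a string $x^{t_0}$ with $|\hat\mu_{t_0}-\mu^*|\le\delta$.

The source starts with this string. Let $\tau$ be the first $t>t_0$ with $\hat\mu_t\notin K$.

- For $t_0<t\le\tau$, draw $X_t$ from the distribution that Lemma 7 assigns to $\hat\mu_{t-1}$ and $Q_t$.
- For $t>\tau$, draw $X_t$ from $M_{\hat\mu_{t-1}}$.

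This source is $\lambda$-dispersed. For $t_0<t\le\tau$ we have $E_t|\xi_t|^2=c$. At these times the conditional distribution is at most $\frac32M_{\hat\mu_{t-1}}$ with $\hat\mu_{t-1}\in K$, so each conditional moment of $X_t$ is bounded by a constant. All processes below start at $t_0$ and are stopped at $\tau$.

*The sequence is tame.* The increment $\hat\mu_t-\hat\mu_{t-1}=(X_t-\hat\mu_{t-1})/(t+1)$ has conditional mean $0$ and second moment at most $C/t^2$. So $\hat\mu_t$ converges almost surely, and Doob's inequality gives
$$\Pr(\tau<\infty)\le\frac C{t_0\delta^2}.$$
Choose $t_0$ so that this is at most $\epsilon$. The martingale $\sum_t(|X_t|^3-E_t|X_t|^3)/t$ is bounded in $L^2$ and therefore converges. By Kronecker's lemma, almost every sequence with $\tau=\infty$ is tame. Its average converges to a point of $K$.

*The ML code has regret $\frac c2\ln n+O(1)$.* The martingale $\sum_t(|\xi_t|^2-c)/t$ is also bounded in $L^2$. On $\{\tau=\infty\}$, Lemma 5 therefore gives $\operatorname{Reg}_{\hat U}(X^n)=\frac c2\ln n+O(1)$ almost surely.

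*The code $U$ does no better.* By Lemma 7(iii), the product
$$\prod_{t_0<t\le n}\sqrt{Q_t(X_t)/M_{\hat\mu_{t-1}}(X_t)}$$
is a nonnegative supermartingale, so it is almost surely bounded. On $\{\tau=\infty\}$ this says that $L_U(X^n)\ge L_{\hat U}(X^n)-O(1)$, which completes the proof. $\square$

## 8 Building Blocks of the Proof

### 8.1 The Regret of the ML Code

The following telescoping argument is standard; see [3, 14].

**Lemma 5.** *On every tame sequence, $\operatorname{Reg}_{\hat U}(x^n)=\sum_{t\le n}|\xi_t|^2/(2t)+O(1)$.*

*Proof.* We have
$$\ln M_\mu(x)=\varphi(\mu)+\nabla\varphi(\mu)\cdot(x-\mu),\qquad x_t-\hat\mu_{t-1}=(t+1)(\hat\mu_t-\hat\mu_{t-1}).$$
Expand $\varphi$ around $\hat\mu_{t-1}$, within a compact convex subset of $\Omega$ that contains all the estimates. This gives
$$(t+1)\varphi(\hat\mu_t)-t\varphi(\hat\mu_{t-1})=\ln M_{\hat\mu_{t-1}}(x_t)+\frac{|\xi_t|^2}{2(t+1)}+O\Big(\frac{|\xi_t|^3}{t^2}\Big).$$
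Summing over $t$ and using (3), we obtain
$$L_{\hat U}(x^n)+(n+1)\varphi(\hat\mu_n)=\sum_{t\le n}\frac{|\xi_t|^2}{2t}+O(1).$$
The regret equals $L_{\hat U}(x^n)+n\varphi(\bar x_n)$, where $\bar x_n$ is the sample average. Since $\bar x_n-\hat\mu_n=O(1/n)$, we have $n\varphi(\bar x_n)=(n+1)\varphi(\hat\mu_n)+O(1)$ for large $n$. $\square$

### 8.2 The Gain from Mixing

In the next two lemmas, $\xi=\Sigma(\mu)^{-1/2}(x-\mu)$.

**Lemma 6.** *Let $u_0,\dots,u_r,b$ lie in a fixed bounded subset of $\mathbb R^k$, with $\sum_ju_j=0$, and put $A=\frac1m\sum_ju_ju_j^\top$. Let $Q$ be the uniform mixture of the members with natural parameters $\theta(\mu)+\Sigma(\mu)^{-1/2}(su_j+s^2b)$. Then*
$$\ln\frac{Q(x)}{M_\mu(x)}=\frac{s^2}2\big(\xi^\top A\xi-\operatorname{tr}A\big)+s^2\,b\cdot\xi+O\big(s^3(1+|\xi|^3)\big).$$
*The remainder is uniform over all $x$, all $\mu$ in a compact subset of $\Omega$, and all small $s>0$. For the normal location family it is uniform over all $x$, all $\mu$ and all $s\in(0,1]$.*

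*Proof.* By Taylor expansion of $\psi$, the log ratio of the $j$-th component to $M_\mu$ is
$$\ell_j=s\,u_j\cdot\xi+s^2\,b\cdot\xi-\tfrac12s^2|u_j|^2+O(s^3).$$
For the normal family, $\psi$ is quadratic, so this holds uniformly in $\mu$ and $s\le1$.

If $j$ is uniformly distributed, $\ell_j$ has mean $s^2(b\cdot\xi-\frac12\operatorname{tr}A)+O(s^3)$ and variance $s^2\xi^\top A\xi+O(s^3(1+|\xi|^2))$. These are the first two derivatives at $0$ of
$$G(a)=\ln\frac1m\sum_je^{a\ell_j}.$$
At every $a$, the third derivative is a third central moment of the $\ell_j$ under some weighting, so it is at most $(2\max_j|\ell_j|)^3$ in absolute value. Taylor's formula for $G(1)$ gives the claim. $\square$

### 8.3 Variance from which a Mixture Cannot Profit

**Lemma 7.** *Assume Condition 1, and let $K\subset\Omega$ be compact. There is a $\lambda_0>1$ such that for every $\lambda\in[1,\lambda_0]$, every $\mu\in K$ and every mixture $Q$ of $m$ members of $\mathcal M$, some distribution $P$ satisfies:*

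*(i) $\frac12M_\mu\le P\le\frac32M_\mu$ and $E_PX=\mu$;*

*(ii) $E_P[\xi\xi^\top]=I+(\lambda-1)\Pi$, where $\Pi$ is an orthogonal projection of rank $k-r$;*

*(iii) $E_P\sqrt{Q(X)/M_\mu(X)}\le1$.*

*The distribution $P$ can be chosen measurably in $\mu$ and the parameters of $Q$.*

*Proof.* By conditioning $\kappa$ on a large ball, we may assume that it has bounded support. Density ratios between the members $M_\mu$, $\mu\in K$, and any fixed member are bounded above and below on bounded sets. Hence $\kappa*\kappa\le CM_\mu$ for all $\mu\in K$. All constants below depend only on $\mathcal M$, $K$ and $\kappa$, and not on $Q$.

*Step 1: two signed measures.* Let $Y,Y'$ be independent with distribution $\kappa$, mean $\bar y$ and covariance $\Gamma$. The matrix $\Gamma$ is invertible by Condition 1. For $a\in\mathbb R^k$, define signed measures by their integrals
$$\omega_a(g)=E\big[(a\cdot(Y-\bar y))\,g(Y+Y')\big],$$
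$$\nu_a(g)=E\big[(a\cdot(Y-\bar y))\,(a\cdot(Y'-\bar y))\,g(Y+Y')\big].$$
Their total variation measures satisfy
$$|\omega_a|\le C|a|\,M_\mu,\qquad|\nu_a|\le C|a|^2M_\mu. \tag{5}$$
We have $\omega_a(1)=0$. By independence, $\nu_a$ vanishes on affine functions, and
$$\nu_a\big((x-\mu)(x-\mu)^\top\big)=2\,\Gamma aa^\top\Gamma. \tag{6}$$

*Step 2: choosing directions.* Write $f=Q/M_\mu=\sum_{j=0}^rd_je^{\eta_j\cdot x}$, with $d_j\ge0$. Put
$$Z_j=E\,e^{\eta_j\cdot Y},\qquad y_j=\frac{E\big[(Y-\bar y)e^{\eta_j\cdot Y}\big]}{Z_j},\qquad Z=Ef(Y+Y')=\sum_jd_jZ_j^2 .$$
The subspace $\mathcal A=\{a:a\cdot y_0=\dots=a\cdot y_r\}$ has dimension at least $k-r$. Take $a\in\mathcal A$, and call the common value $\sigma$. Since $\kappa$ has bounded support, $|\sigma|\le C|a|$. Independence gives
$$\omega_a(f)=\sigma Z,\qquad\nu_a(f)=\sigma^2Z.$$

Let $H^2=E_{M_\mu}(\sqrt f-1)^2$. By Cauchy–Schwarz, $E_{M_\mu}|f-1|\le2H$. The bound on $\kappa*\kappa$ and (5) then give
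$$|Z-1|\le CH,\qquad|\sigma Z|=|\omega_a(f-1)|\le C|a|H.$$
It follows that $|\sigma|\le|\sigma Z|+|\sigma|\,|1-Z|\le C|a|H$, and hence
$$\nu_a(f)=\sigma\cdot\sigma Z\le C|a|^2H^2 .$$
Now use the identity $\sqrt f=\frac12(1+f)-\frac12(\sqrt f-1)^2$. Together with (5), it yields
$$\nu_a(\sqrt f)\le C|a|^2H^2,\qquad E_{M_\mu}\sqrt f=1-\tfrac12H^2. \tag{7}$$

*Step 3: the distribution.* Choose $a_1,\dots,a_{k-r}\in\mathcal A$ so that the vectors $\Sigma(\mu)^{-1/2}\Gamma a_i$ are orthonormal. Then $|a_i|\le C$, and the Gram–Schmidt procedure makes the choice measurable. Put
$$P=M_\mu+\frac{\lambda-1}2\sum_{i=1}^{k-r}\nu_{a_i}.$$
This has total mass 1 and mean $\mu$, because the $\nu_{a_i}$ vanish on affine functions. For $\lambda$ close to 1, (5) gives the bounds in (i). Equation (6) gives (ii). Finally, (7) gives
$$E_P\sqrt f\le1-\tfrac12H^2+C(\lambda-1)H^2,$$
which is at most 1 once $\lambda-1\le1/(2C)$. $\square$

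## 9 Proofs for the Normal Family

Take $x_0=0$. Let $Q$ be a mixture with weights $p_j$ and means $\mu_0,\dots,\mu_r$. For every $\mu$,
$$\frac{Q(x)}{M_\mu(x)}=\sum_jp_j\exp\Big((\mu_j-\mu)\cdot(x-\mu)-\tfrac12|\mu_j-\mu|^2\Big). \tag{8}$$
Choose, measurably in the means, a *blind subspace* of dimension $k-r$ orthogonal to all $\mu_j-\mu_0$. For $v$ in this subspace,
$$\ln\frac Q{M_\mu}(x+v)=\ln\frac Q{M_\mu}(x)+(\mu_0-\mu)\cdot v. \tag{9}$$

### 9.1 Proof of Theorem 2(a) and Proposition 4

Put $J=r+(k-r)/\lambda$ and $\alpha=k/J$, so that $c=k^2/J=\alpha^2J$. At step $t$ the code treats the coordinates in
$$T_t=\{t+1,\dots,t+r\}\pmod k .$$
Let $w_{t,i}=1$ for $i\in T_t$ and $w_{t,i}=1/\lambda$ otherwise. Estimate the mean by
$$\bar\mu_{t,i}=\frac1{W_{t,i}}\sum_{s\le t}w_{s,i}X_{s,i},\qquad W_{t,i}=1+\sum_{s\le t}w_{s,i}.$$
Let $Q_t$ be the uniform mixture with means $\bar\mu_{t-1}+\alpha t^{-1/2}u_j$, where the $u_j$ form the simplex of Definition 2 placed in the coordinates $T_t$. Because the conditional mean is $\mu^*$,
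$$\mathcal R_U(n,P)=\sum_{t\le n}\tfrac12E|\bar\mu_{t-1}-\mu^*|^2-\sum_{t\le n}E\ln\frac{Q_t(X_t)}{M_{\bar\mu_{t-1}}(X_t)}. \tag{10}$$

Write $v_{s,i}=E(X_{s,i}-\mu_i^*)^2$. These numbers are at most $\lambda$, and they and $|\mu^*|$ are also bounded in terms of $B$. Orthogonality of martingale differences gives
$$E(\bar\mu_{t,i}-\mu_i^*)^2=W_{t,i}^{-2}\Big((\mu_i^*)^2+\sum_{s\le t}w_{s,i}^2v_{s,i}\Big).$$
Each coordinate is treated $r$ times in any $k$ consecutive steps. So $W_{t,i}=t/\alpha+O(1)$ and $\sum_{t\ge s}W_{t,i}^{-2}\le\alpha^2/s+O(s^{-2})$. Also $w_{s,i}^2v_{s,i}\le1/\lambda$ for $i\notin T_s$. The first sum in (10) is therefore at most
$$\frac{\alpha^2}2\sum_{s\le n}\frac1s\Big(\sum_{i\in T_s}v_{s,i}+\frac{k-r}\lambda\Big)+O(1).$$

For the second sum, note that $E(X_{t,i}-\bar\mu_{t-1,i})^2\ge v_{t,i}$. By Minkowski's inequality, $E|X_t-\bar\mu_{t-1}|^3$ is bounded in terms of $B$ and $k$. Lemma 6 shows that the second sum is at least
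$$\frac{\alpha^2}2\sum_{t\le n}\frac1t\Big(\sum_{i\in T_t}v_{t,i}-r\Big)-O(1).$$
On subtracting, the variances cancel and $\frac12\alpha^2J\ln n+O(1)$ remains. This proves Theorem 2(a).

For Proposition 4, mix the two means $\hat\mu_{t-1}\pm\sqrt{k/t}\,e_i$ with equal weights, where $e_i$ is the coordinate vector with $i\equiv t\pmod k$. Let $v_i$ be the variance of coordinate $i$. Identity (10) holds with $\hat\mu$ in place of $\bar\mu$, and its first sum is $\frac12\sum_iv_i\ln n+O(1)$. By Lemma 6, the $t$-th term of the second sum is $\frac k{2t}(v_i-1)+O(t^{-3/2})$. That sum is therefore $\frac12\sum_i(v_i-1)\ln n+O(1)$, and the difference is $\frac k2\ln n+O(1)$. $\square$

### 9.2 Proof of Theorem 2(b)

For a density $\rho$ on $\mathbb R^k$ with finite second moment and finite differential entropy $\operatorname{Ent}(\rho)$, put
$$N(\rho)=\frac{e^{2\operatorname{Ent}(\rho)/k}}{2\pi e},\qquad F(\rho)=\int|\nabla\ln\rho|^2\rho .$$
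We use two classical inequalities [15].

- The entropy power inequality gives $N(\rho*\mathcal N(0,I))\ge N(\rho)+1$.
- Stam's inequality gives $N(\rho)F(\rho)\ge k$ whenever $\sqrt\rho$ is smooth and compactly supported.

*The sources.* Let $\Pi_t$ be the projection onto the blind subspace of $Q_t$, and put $S_t=I+(\lambda-1)\Pi_t$. Under $P_\mu$, draw $X_t$ from $\mathcal N(\mu,S_t)$. The matrix $S_t$ is a function of the past alone, and
$$\operatorname{tr}S_t^{-1}=r+(k-r)/\lambda=J .$$
Given the past, $X_t$ is a draw from $M_\mu$ plus an independent centred vector in the blind subspace. By (9), that vector does not change the expected log ratio. Writing $D$ for the Kullback–Leibler divergence, we obtain
$$\mathcal R_U(n,P_\mu)=\sum_{t\le n}E\,D(M_\mu\|Q_t).$$

*Averaging over the mean.* For any density $\rho$ as above, $\int D(M_\mu\|Q)\rho(\mu)\,d\mu$ is minimized over all $Q$ by $Q=\rho*\mathcal N(0,I)$. The minimum equals $\frac k2\ln N(\rho*\mathcal N(0,I))$. Give $\mu$ a prior $\rho_0$, and let $\rho_t$ be the posterior given $X^t$ in the family $\{P_\mu\}$. The entropy power inequality then gives
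$$\int\mathcal R_U(n,P_\mu)\,\rho_0(\mu)\,d\mu\ge\frac k2\sum_{t=0}^{n-1}E\ln\big(1+N(\rho_t)\big). \tag{11}$$

*The bound on a ball.* Choose $\rho_0$ with $\sqrt{\rho_0}$ smooth and compactly supported in $K$. Then
$$\nabla\ln\rho_t(\mu)=\nabla\ln\rho_0(\mu)+\sum_{s\le t}S_s^{-1}(X_s-\mu).$$
Given $\mu$, the summands are martingale differences, each with mean square $J$. Hence $EF(\rho_t)=F(\rho_0)+tJ$. By Stam's inequality and the convexity of $y\mapsto\ln(1+k/y)$, the right side of (11) is at least
$$\frac k2\sum_{t=0}^{n-1}\ln\Big(1+\frac k{F(\rho_0)+tJ}\Big)=\frac{k^2}{2J}\ln n+O(1).$$
This proves the first claim.

*Almost every mean.* Suppose the second claim fails. Then there are $c'<c$, an integer $n_1$ and a set $G$ of positive measure such that $\mathcal R_U(n,P_\mu)\le\frac{c'}2\ln n$ for all $\mu\in G$ and $n\ge n_1$.

Draw $\mu$ from $\mathcal N(0,I)$. The posterior is $\mathcal N(b_t,V_t)$, where $V_t^{-1}=I+\sum_{s\le t}S_s^{-1}$ has trace $k+tJ$. By the inequality of arithmetic and geometric means,
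$$(\det V_t)^{1/k}\ge\frac k{k+tJ}.$$
Also $V_t\preceq(1+t/\lambda)^{-1}I$, so $b_t\to\mu$ in $L^2$. By martingale convergence, $g_t:=\Pr(\mu\in G\mid X^t)$ tends to $1_G(\mu)$ almost surely and in $L^2$.

Now let $\rho_0$ be $\mathcal N(0,I)$ conditioned on $G$. Then $\rho_t$ is $\mathcal N(b_t,V_t)$ conditioned on $G$. With $\chi_t=(\mu-b_t)^\top V_t^{-1}(\mu-b_t)$, its expected entropy is
$$E\big[\tfrac12\ln\det(2\pi V_t)+\tfrac12\chi_t+\ln g_t\ \big|\ \mu\in G\big].$$
We evaluate the last two terms under the unconditioned prior. First, $E[1_G\ln g_t]=E[g_t\ln g_t]\to0$. Second, $\chi_t$ is chi-squared with $k$ degrees of freedom and independent of $X^t$. By Cauchy–Schwarz,
$$E[1_G\chi_t]=E[g_t\chi_t]+o(1)=k\Pr(\mu\in G)+o(1).$$
The expected entropy of $\rho_t$ is therefore at least $\frac k2\ln\frac{2\pi ek}{k+tJ}-o(1)$.

The function $y\mapsto\ln(1+e^y)$ is convex and increasing. So the $t$-th expectation in (11) is at least $(1-o(1))\,k/(tJ)$, and the right side of (11) is at least $(\frac c2-o(1))\ln n$. This contradicts the choice of $G$. $\square$

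### 9.3 Proof of Theorem 3

*An identity.* Following [5], put $q_n=1/n$ and $q_{t-1}=q_t+q_t^2$. Backward induction gives $q_t\le1/t$ for $t\ge1$. Since $1/q_{t-1}\le1/q_t-1+q_t$, we also have $1/q_t\le t+\ln n$. Hence
$$\sum_{t=1}^nq_t=\ln n+O(\ln\ln n). \tag{12}$$
Let $s_t=x_1+\dots+x_t$ and $\tilde\mu_t=q_ts_{t-1}$. Expanding the squares gives
$$|x_t-\tilde\mu_t|^2-|x_t|^2+q_t|s_t|^2-q_{t-1}|s_{t-1}|^2=q_t|x_t|^2 .$$
Sum over $t$ and use $\min_\mu\sum_t|x_t-\mu|^2=\sum_t|x_t|^2-q_n|s_n|^2$. For every code and every sequence, this yields
$$\operatorname{Reg}_U(x^n)=\sum_{t=1}^n\Big(\frac{q_t}2|x_t|^2-\ln\frac{Q_t(x_t)}{M_{\tilde\mu_t}(x_t)}\Big). \tag{13}$$
If the data lie in the cube or ball $S$, then $\tilde\mu_t$ lies in the interior of $S$, because $(t-1)q_t<1$.

*Part (b).* Let $m\le k$. At step $t$, take a chord of the ball through $\tilde\mu_t$ in a blind direction of $Q_t$. The function $\ln(Q_t/M_{\tilde\mu_t})$ is affine along the chord by (9), and it is at most $0$ at $\tilde\mu_t$ by (8). It is therefore at most $0$ at one of the endpoints. Choose that endpoint as $x_t$. By (13), the regret is at least $\frac{R^2}2\sum_tq_t$.

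Again by (13), the one-component code $Q_t=M_{\tilde\mu_t}$ never exceeds this value. This proves the equalities, and (12) gives the asymptotics. The bound for $m=k+1$ follows from (4). For the normal family, the remainders in Lemmas 5 and 6, and hence the one in (4), are uniform over sequences in a bounded set.

*Part (a), lower bound.* At step $t$, intersect the cube with the translate of the blind subspace that passes through $\tilde\mu_t$. Every vertex of this polytope has at least $k-r$ coordinates equal to $\pm\sqrt\lambda$. Let $Y$ be a random vertex with mean $\tilde\mu_t$.

Obtain $X$ from $Y$ by rounding each coordinate in $(-1,1)$ to $\pm1$, independently and without changing its mean. Then $X\in S$, and always
$$|X|^2\ge r+(k-r)\lambda .$$
Hoeffding's lemma gives $E[e^{d\cdot(X-Y)}\mid Y]\le e^{|d|^2/2}$ for every $d$. By (8), this implies
$$E\,\frac{Q_t}{M_{\tilde\mu_t}}(\tilde\mu_t+X-Y)\le1 .$$
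The vector $Y-\tilde\mu_t$ is blind and has mean $0$. So (9) and Jensen's inequality give $E\ln(Q_t/M_{\tilde\mu_t})(X)\le0$. Choose for $x_t$ a value of $X$ at which this log ratio is at most $0$. The lower bound follows from (12) and (13).

*Part (a), upper bound.* Use the simplex code and (4). Fix a coordinate $i>r$ and drop it from the notation. Then
$$(x_t-\hat\mu_{t-1})^2\le\lambda-2\hat\mu_{t-1}(x_t-\hat\mu_{t-1}),\qquad\frac{2\hat\mu_{t-1}(x_t-\hat\mu_{t-1})}t=\hat\mu_t^2-\hat\mu_{t-1}^2+O(t^{-2}).$$
The second expression telescopes. Each such coordinate therefore contributes at most $\frac\lambda2\ln n+O(1)$ to (4), uniformly over $S^n$. $\square$

## 10 Conclusion and Future Work

We established two facts about the codes that lie between the in-model codes and the Bayes code.

1. Under Condition 1, the sensitivity to variance found in [1] affects every code that mixes at most $k$ members of a $k$-parameter family. With $k+1$ members it can be removed.
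2. For the normal location family, the optimal constant is a harmonic mean when the conditional mean is fixed and an arithmetic mean on a cube. On a ball it does not improve at all before $m=k+1$.

Two questions remain open. We proved the harmonic law (2) only for the normal family, and we do not know its form for other families. We also lack a general formula for the number of components when Condition 1 fails. Section 5.3 suggests that it is related to the least number of squares needed to write $|\xi|^2$ on the sample space, up to an affine function.
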